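# Spin glasses are not learnable from metastable samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models of bounded width can be learned from any strongly metastable state with about as many samples as from equilibrium. We ask whether a metastable state can conceal a model that equilibrium reveals, and show that this happens in the low-temperature Sherrington–Kirkpatrick model. Polynomially many equilibrium samples suffice to learn this model on $n$ spins. From its worst exponentially long-lived metastable state, the number needed is $e^{\Theta(\sqrt n)}$. Below this threshold, the optimal relative squared error in the couplings is $\Theta(1/\log^2(M/n))$ for $M$ samples, and pseudo-likelihood attains it. Yet even with $\exp(n^{1/4})$ samples, no estimator can output a configuration whose overlap with an equilibrium sample stays away from zero. The lower bounds come from traps that freeze a prescribed set of spins.

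## I. Introduction

A slowly mixing Markov chain produces data from a small part of its state space. Jayakumar, Lokhov, Misra and Vuffray [1] showed that such data can still identify the stationary model. A distribution that nearly satisfies detailed balance has nearly correct single-spin conditionals, and pseudo-likelihood (PL) turns these conditionals into parameters. For models of bounded $\ell_1$ width, the sample size is logarithmic in the number of spins, as it is in equilibrium.

This suggests that a sufficiently long-lived metastable state is always about as informative as equilibrium. We ask whether that is so. How much of a model can one of its metastable states hide?

We answer this for the Sherrington–Kirkpatrick (SK) model at low temperature. Correct conditionals are useful only if the spins actually fluctuate. We construct metastable states in which a chosen set of spins almost never does, although these spins are unremarkable in equilibrium.

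### A. Prior work and motivation

The SK model has width of order $\sqrt n$, so the guarantee of [1] requires $e^{O(\sqrt n)}$ samples. In equilibrium this is far from necessary. Gaitonde and Mossel [2] learn the couplings in polynomial time at high temperature, and Chandrasekaran and Klivans [3] do so at every fixed temperature. The discussion in [1] suggests that a similar improvement may hold for metastable data. Our results rule this out at low temperature.

The classical exponential lower bound [4] concerns specially designed models that are already hard in equilibrium. Other work on metastability gives positive results for optimization and inference [5] and for quantum Hamiltonian learning [6–8]. We know of no earlier lower bound separating metastable from equilibrium samples of a spin glass.

Our construction starts from the gapped states of Minzer, Sah and Sawhney [9] and of Dandi, Gamarnik and Zdeborová [10]. Sellke [11] observed that these states are surrounded by extensive barriers. We also borrow three ideas:

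- boosting an exponentially small probability by concentration, as in Frieze [12];
- controlling most local fields by the operator norm, as in Chatterjee's analysis of PL [13];
- the link between superconcentration and chaos [14].

### B. Extended summary of results

Informally, our main result is the following.

*At low temperature, a typical SK model has an exponentially long-lived state in which $k$ prescribed spins feel fields of order $\sqrt{n/k}$. Until these spins flip, the data reveal only the sum of their rows of couplings. This effect determines the optimal learning rate, and it conceals the equilibrium distribution.*

Section II constructs these states. Section III proves three theorems. Theorem 1 shows that PL recovers the couplings between fluctuating spins in any model of bounded operator norm. Theorem 2 gives matching upper and lower bounds on the error in the SK couplings, in terms of both the sample size and the degree of metastability. Theorem 3 shows that the few couplings left unlearned make equilibrium unpredictable. Proofs are in the appendices.

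## II. Metastable states that hide couplings

### A. Definitions

An *SK matrix* $J$ of size $n$ is symmetric, with zero diagonal and independent $N(0,1/n)$ entries above the diagonal. For $\sigma\in\{\pm1\}^n$, define the energy, Gibbs distribution and local fields by
$$H_J(\sigma)=\tfrac12\sigma^\top J\sigma,\qquad \mu(\sigma)=e^{\beta H_J(\sigma)}/Z,\qquad m_u(\sigma)=\beta(J\sigma)_u .$$
Given the other spins, $\sigma_u$ has mean $\tanh m_u$ and variance $\operatorname{sech}^2m_u$. Glauber dynamics $P$ resamples a uniformly chosen spin from this conditional distribution.

Throughout, $\beta$ is fixed and $n$ is large. Positive constants $c,C$ depend only on $\beta$ unless stated otherwise. Terms $o(1)$ vanish as $n\to\infty$, uniformly in the remaining parameters. We use the standard bound $\Pr(\|J\|_{\rm op}>3)\le e^{-cn}$.

**Definition 1 (Strong metastability [1]).** A distribution $\nu$ is $\eta$-strongly metastable if
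$$\frac12\sum_{\sigma,\sigma'}\big|P(\sigma'|\sigma)\nu(\sigma)-P(\sigma|\sigma')\nu(\sigma')\big|\le\eta .$$

Let $\mathcal M_\eta(J)$ denote the set of these distributions. The basic example in [1] is $\mu_A=\mu(\cdot\,|A)$. It is $\Gamma(A)$-strongly metastable, where the conductance $\Gamma(A)$ is the probability that one step from $\mu_A$ leaves $A$.

**Definition 2 (Deep source).** A deep source is a rule assigning to each $J$ a distribution $\mu_{A(J)}$ with $\Gamma(A(J))\le e^{-n}$.

Estimators may be randomized, may use unlimited computation, and may know both $\beta$ and the rule.

### B. Existence of magnetized traps

We use one known result about the SK landscape.

**Fact 1 (Gapped states; [10, Theorem 3], restated in [11, Proposition 2.2]).** There is $\gamma>0$ with the following property. For every $\delta>0$, with probability $1-o(1)$, an SK matrix $G$ of size $N$ admits $x\in\{\pm1\}^N$ such that $x_i(Gx)_i\ge\gamma$ for all but $\delta N$ indices $i$.

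We show that an entire trap can be found with extensive magnetization along an independent direction. Below, $\operatorname{dist}$ is Hamming distance.

**Proposition 1 (Magnetized traps).** There are absolute constants $r,a\in(0,1)$ such that the following holds. Let $G$ be an SK matrix of size $N$, let $g\sim N(0,I_N)$ be independent of $G$, and put $\rho=\lfloor rN\rfloor$. With probability $1-o(1)$ there is $x^*\in\{\pm1\}^N$ such that

1. $H_G(x)\le H_G(x^*)-aN$ whenever $\operatorname{dist}(x,x^*)=\rho$;
2. $\langle g,x\rangle\ge aN$ whenever $\operatorname{dist}(x,x^*)\le\rho$.

From now on, $\beta_0=8/a$ and $c_0=(a/72)^2$.

### C. Freezing a block of spins

Let $2\le k\le c_0n$, $K=\{1,\dots,k\}$ and $N=n-k\ge n/2$. Write $\sigma=(s,x)$, where $s$ lists the spins in $K$, and let $\bar s$ be their average. For $u\in K$ and $v\notin K$, set
$$g_v=\sqrt{n/k}\sum_{u'\in K}J_{u'v},\qquad W_{uv}=J_{uv}-\frac{g_v}{\sqrt{kn}} .$$
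Then $g$ is standard Gaussian, and the energy splits as
$$H_J(s,x)=H_0(x)+U(s,x)+Y(s,x). \tag{1}$$
Here $H_0$ collects the couplings with both ends outside $K$, and
$$U=\bar s\sqrt{k/n}\,\langle g,x\rangle,\qquad Y=s^\top Wx+\sum_{u<v\le k}J_{uv}s_us_v .$$

Let $\mathcal F$ be the $\sigma$-field generated by $H_0$ and $g$. We call $W$ and the couplings inside $K$ the *hidden couplings*. They are independent of $\mathcal F$. The matrix $W$ is an isotropic Gaussian, with variance $1/n$ in each direction, in the $(k-1)N$-dimensional space of matrices with zero column sums. In particular, $Y(\mathbf 1,x)$ does not depend on $x$.

Apply Proposition 1 to $g$ and $G=\sqrt{n/N}\,J_{K^c,K^c}$. Let $\mathcal E\in\mathcal F$ be the event that it succeeds. On $\mathcal E$, let $B$ be the ball of radius $\rho$ around the lexicographically first valid $x^*$. Define
$$A=\{\pm1\}^K\times B,\qquad A_+=\{\mathbf 1\}\times B,\qquad q=\exp\!\big(4\beta^2-a\beta\sqrt{n/k}\big).$$

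**Proposition 2 (Hiding states).** Let $\beta\ge\beta_0$. On $\mathcal E$ the following hold.

1. If $\|J\|_{\rm op}\le3$, then $\Gamma(A)\le e^{-n}$ and $\Gamma(A_+)\le e^{-n}+X$, where $X\ge0$ satisfies $\mathbb E[X|\mathcal F]\le q$.
2. The distribution $\mu_{A_+}$ is $\mathcal F$-measurable.
3. There is an $\mathcal F$-measurable distribution $Q$ with $\mathbb E[D_{KL}(\mu_A\|Q)\,|\,\mathcal F]\le2kq$.

For $k=2$, a sample from $\mu_A$ therefore carries only $e^{-c\sqrt n}$ nats of information about the hidden couplings. The set $A$ places no constraint on the two spins. They are frozen by the field of the others.

## III. Learning from metastable states

### A. Error bound for the pseudo-likelihood method

The upper bound needs no randomness in the couplings. Let $\Theta_b$ be the set of symmetric matrices with zero diagonal and operator norm at most $b$. Given samples $\sigma^{(1)},\dots,\sigma^{(M)}$, the PL estimate solves the convex program
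$$\hat\theta\in\arg\min_{\theta\in\Theta_b}\ \frac1{Mn}\sum_{i=1}^M\sum_{u=1}^n\Big[\log\cosh(\theta\sigma^{(i)})_u-\sigma^{(i)}_u(\theta\sigma^{(i)})_u\Big]. \tag{2}$$

**Theorem 1 (Fluctuating spins reveal their couplings).** Let $\theta^*\in\Theta_b$, $\mu\propto\exp(\frac12\sigma^\top\theta^*\sigma)$ and $m=\theta^*\sigma$. Suppose the samples are drawn independently from an $\eta$-strongly metastable $\nu$, and that $\varepsilon=n/M+\eta\le1$. Put $\alpha_{uv}=\mathbb E_\nu[\operatorname{sech}^2m_u\operatorname{sech}^2m_v]$. Then, with $C$ depending only on $b$,
$$\mathbb E\,\frac1n\sum_{u,v}\alpha_{uv}(\hat\theta_{uv}-\theta^*_{uv})^2\le C\varepsilon^{1/4}. \tag{3}$$
Consequently, for every $h>0$,
$$\mathbb E\,\frac1n\|\hat\theta-\theta^*\|_F^2\le Ce^{4h}\varepsilon^{1/4}+\frac{8b^4}{h^2}\,\mathbf 1\{h<b\sqrt n\}. \tag{4}$$

The normalized error thus vanishes as soon as $M/n\to\infty$ and $\eta\to0$, whatever the $\ell_1$ width.

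### B. The optimal error in the couplings

Since $\mathbb E\|J\|_F^2=n-1$, the optimal relative squared error is measured by
$$\mathcal R(n,M,\eta)=\inf_{\hat J}\ \mathbb E_J\sup_{\nu\in\mathcal M_\eta(J)}\ \mathbb E_{\nu^{\otimes M}}\,\frac1n\|\hat J-J\|_F^2 .$$
The couplings are typical, as in [2, 3], and the metastable state is arbitrary, as in [1].

**Theorem 2 (Logarithmic learning rate).** Let $\beta\ge\beta_0$, $M\ge3n$ and $e^{-n}\le\eta\le1/3$. Put $L=\log\min\{M/n,\,1/\eta\}$. If $L\le c\sqrt n$, then
$$\frac{c}{L^2}\le\mathcal R(n,M,\eta)\le\frac{C}{L^2}.$$
The upper bound holds for every $\beta>0$ and is attained by $\hat\theta/\beta$ with $b=3\beta$.

For example, at $\eta=e^{-n}$, even $n^{100}$ samples leave an error of order $1/\log^2n$. In equilibrium, polynomially many samples give any prescribed inverse polynomial error [3].

### C. Learning the equilibrium distribution

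The error in Theorem 2 does tend to zero, so one might hope to predict equilibrium at least roughly. This fails too. Let $V_n=\operatorname{Var}(\log Z)$.

**Theorem 3 (Equilibrium is hidden).** Let $\beta\ge\beta_0$ and $n\le M\le e^{c\sqrt n}$. There is a deep source for which every estimator using $M$ independent samples obeys the following bounds, with expectations taken also over $J$.

(a) If it outputs a distribution $\hat\mu$, then
$$\mathbb E\,|\hat\mu-\mu|_{TV}\ge1-\frac{C\log^2M}{n}-o(1).$$

(b) If it outputs $\hat\sigma\in\{\pm1\}^n$, and $\sigma$ is a fresh sample from $\mu$, then
$$\mathbb E\,\frac{|\langle\hat\sigma,\sigma\rangle|}{n}\le C\Big(\frac{V_n\log^2M}{n}\Big)^{1/4}+o(1).$$

Conversely, given $\lceil e^{C\sqrt n}\rceil$ samples from any deep source, PL achieves $\mathbb E|\hat\mu-\mu|_{TV}=o(1)$.

The sample complexity in total variation is therefore $e^{\Theta(\sqrt n)}$. The exponential dependence on width in [1] has the right order for this model.

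For (b), Aronow and Lopatto [15] prove that $V_n=O(n^{7/15})$ for each fixed $\beta>1$. The overlap then vanishes for all $M\le\exp(n^{1/4})$. The estimate $V_n=n^{1/3+o(1)}$ of [16] extends this to $M\le\exp(n^{\xi})$ for any fixed $\xi<1/3$. Neither result is used in the proofs of Theorems 1–3.

In contrast, one equilibrium sample predicts another well. Let $R_{12}$ be the normalized overlap of two such samples. Gaussian integration by parts gives $\mathbb E\,\mathbb E_\mu H_J=\frac{\beta n}2(1-\mathbb ER_{12}^2)$. The left side is at most $\frac n2\mathbb E\|J\|_{\rm op}\le 3n/2$, so $\mathbb ER_{12}^2\ge1-3/\beta$.

Watching the dynamics does not remove the obstruction.

**Corollary 1 (Trajectories).** Bounds (a) and (b) also hold if the estimator sees the states and updated sites in the first $M$ steps of Glauber dynamics, started from a suitable $J$-dependent distribution.

## IV. Discussion

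Learning from conditionals requires both that they are correct and that the data visit configurations where they are informative. Strong metastability supplies the first property. The second follows from bounded width in [1], and from the equilibrium law in [3]. In a metastable state of the SK model it can fail, and Theorems 1 and 2 show that frozen spins account for the order of the resulting error.

Our lower bounds concern the worst metastable state at sufficiently low temperature. We have not proved them for $1<\beta<\beta_0$. We also make no claim about states reached from a random start, and there is evidence that gapped states are hard to find [17]. It would be interesting to know whether a physical protocol, such as cooling in a field and then removing it, can freeze spins for long enough to obstruct learning.

## References

[1] A. Jayakumar, A. Y. Lokhov, S. Misra, M. Vuffray. Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

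[2] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. STOC 2024.

[3] G. Chandrasekaran, A. R. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

[4] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. IEEE Trans. Inf. Theory 58 (2012).

[5] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[6] B. Wang, Q. Ye, C.-F. Chen. Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538.

[7] T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.

[8] T. H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.

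[9] D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. Ann. Probab. 52 (2024).

[10] Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.

[11] M. Sellke. Exponentially slow mixing of the low temperature SK model. arXiv:2511.22621.

[12] A. Frieze. On the independence number of random graphs. Discrete Math. 81 (1990).

[13] S. Chatterjee. Estimation in spin glasses: a first step. Ann. Statist. 35 (2007).

[14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[15] P. M. Aronow, P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model. arXiv:2609.09103.

[16] OpenAI. The low-temperature Sherrington–Kirkpatrick fluctuation scale. Preprint, github.com/openai/math, 2026.

[17] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

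## Appendix A: Proof of Proposition 1

We use a standard consequence of data processing. For probability measures $P_1,P_2$ and an event $S$,
$$P_1(S)\log\frac1{P_2(S)}\le D_{KL}(P_1\|P_2)+\log2. \tag{5}$$
Define the depth of a configuration by
$$D_G(x)=\min_{y:\operatorname{dist}(x,y)=\rho}\big(H_G(x)-H_G(y)\big).$$

**Step 1: a trap exists.** This step follows [11, Lemma 2.4]. Let $x$ be given by Fact 1, and suppose $\|G\|_{\rm op}\le3$. Any $y$ at distance $\rho$ equals $x-2z$, where $z$ agrees with $x$ on $\rho$ coordinates and vanishes elsewhere. Then
$$H_G(x)-H_G(y)=2z^\top Gx-2z^\top Gz .$$
Applying Cauchy–Schwarz to the exceptional indices gives $z^\top Gx\ge\gamma(\rho-\delta N)-3\sqrt\delta N$.

There are at most $(2e/r)^{rN}$ vectors $z\in\{0,\pm1\}^N$ with support of size $\rho$. For each, $z^\top Gz$ is a centered Gaussian of variance at most $2r^2N$. By a union bound, with probability $1-o(1)$ all of them satisfy $z^\top Gz\le3r^{3/2}\sqrt{\log(2e/r)}\,N$.

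So for every sufficiently small $r$, choosing $\delta$ small in terms of $r$ gives
$$\Pr\big(\max_xD_G(x)\ge\gamma rN\big)=1-o(1). \tag{6}$$
Fix such an $r$, small enough that also $\gamma\sqrt r/32>3r^{3/4}$.

**Step 2: the center can be aligned with $g$.** With probability $1-o(1)$, we have $\|g\|_1\ge3N/4$ and $\|g\|_4^4\le4N$. Fix such a $g$, and note that $\|g\|_2^2\le2N$. Put
$$\tau=\gamma\sqrt r/16,\qquad T=\{x:\langle g,x\rangle\ge\tau N/2\},\qquad\Psi(G)=\max_{x\in T}D_G(x).$$
The product measure with means $\tau\operatorname{sign}(g_i)$ gives $T$ mass at least $1/2$, by Chebyshev's inequality. Its divergence from the uniform measure is at most $\tau^2N$. Hence (5) gives $|T|/2^N\ge\frac14e^{-2\tau^2N}$.

Let $\epsilon\in\{\pm1\}^N$ be uniform and independent of $G$. The matrix $G^\epsilon=(\epsilon_i\epsilon_jG_{ij})$ has the same law as $G$, and $D_{G^\epsilon}(\epsilon x)=D_G(x)$, where $\epsilon x$ is the coordinatewise product. If $x$ maximizes $D_G$, then $\epsilon x$ is uniform given $G$. With (6), this yields
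$$\Pr(\Psi\ge\gamma rN)\ge\tfrac18e^{-\gamma^2rN/128}. \tag{7}$$

Each difference in the definition of $D_G$ is a linear form in $G$ with variance $4\rho(N-\rho)/N\le4rN$. So $\Psi$ is $\sqrt{4rN}$-Lipschitz in the standardized couplings. Gaussian concentration gives, for either sign,
$$\Pr\big(\pm(\Psi-\mathbb E\Psi)\ge\gamma rN/3\big)\le e^{-\gamma^2rN/72}.$$
For large $N$, comparing the upper tail with (7) forces $\mathbb E\Psi\ge2\gamma rN/3$. The lower tail then shows that, with probability $1-o(1)$, some $x^*\in T$ has $D_G(x^*)\ge\gamma rN/3$.

**Step 3: the whole ball is aligned.** If $\operatorname{dist}(x,x^*)\le\rho$, Hölder's inequality gives
$$\langle g,x\rangle\ge\tau N/2-2\rho^{3/4}\|g\|_4\ge\big(\gamma\sqrt r/32-3r^{3/4}\big)N .$$
Take $a=\min\{1/2,\ \gamma r/3,\ \gamma\sqrt r/32-3r^{3/4}\}$. ∎

## Appendix B: Proof of Proposition 2

Part 2 follows from (1), since $Y(\mathbf 1,x)$ is constant in $x$. Write $\pi(x)=\mu_{A_+}(\mathbf 1,x)$ and
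$$w(s,x)=\exp\big(\beta[H_J(s,x)-H_J(\mathbf 1,x)]\big).$$

Suppose that $x\in B$ and that $s$ has $j$ minus signs. Given $\mathcal F$, the energy difference in $w$ is Gaussian. Its mean is $-2j\langle g,x\rangle/\sqrt{kn}\le-ja\sqrt{n/k}$. Its variance is at most $4jN/n+4j(k-j)/n\le4j$. Therefore
$$\mathbb E[w(s,x)^2\,|\,\mathcal F]\le q^{2j}. \tag{8}$$

**Part 1.** We have $H_0=\sqrt{N/n}\,H_G$. If $\operatorname{dist}(x,x^*)=\rho$ and $\|J\|_{\rm op}\le3$, then for every $s$,
$$H_J(s,x)-H_J(s,x^*)\le-aN\sqrt{N/n}+6\sqrt{kn}\le-\frac{an}3+\frac{an}{12}=-\frac{an}4 .$$
Under both $\mu_A$ and $\mu_{A_+}$, these boundary configurations thus have total mass at most $2^ne^{-\beta an/4}\le e^{-n}$. The chain can leave $A$ only from the boundary, so $\Gamma(A)\le e^{-n}$.

The chain can also leave $A_+$ by flipping a spin in $K$. This has probability at most
$$X=\frac1n\sum_{u\in K}\sum_x\pi(x)\,w(s^{(u)},x),$$
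where $s^{(u)}$ has its only minus sign at $u$. By (8), $\mathbb E[X|\mathcal F]\le kq/n\le q$.

**Part 3.** Let $Q(s,x)=\pi(x)q^j/(1+q)^k$, with $j$ the number of minus signs in $s$. Observe that $\mu_A(s,x)=\mu_A(\mathbf 1,x)w(s,x)\le\pi(x)w(s,x)$. Jensen's inequality and (8) give
$$\mathbb E[D_{KL}(\mu_A\|Q)|\mathcal F]\le\log\mathbb E\Big[\sum_{\sigma\in A}\frac{\mu_A(\sigma)^2}{Q(\sigma)}\,\Big|\,\mathcal F\Big]\le\log\Big((1+q)^k\sum_sq^j\Big)=2k\log(1+q)\le2kq .\qquad∎$$

## Appendix C: Proof of Theorem 1

In this appendix constants depend only on $b$. Write $t_v=\tanh m_v$ and $\Delta=\hat\theta-\theta^*$. The symbol $\mathbb E_\nu$ averages over a fresh $\sigma\sim\nu$ with $\hat\theta$ held fixed. Every row of a matrix in $\Theta_b$ has Euclidean norm at most $b$.

**Step 1: approximate orthogonality.** Let $\xi_v=\mathbb E_\nu[\sigma_v|\sigma_{\setminus v}]-t_v$. The net probability flow between the two configurations with given $\sigma_{\setminus v}$ has absolute value $\nu(\sigma_{\setminus v})|\xi_v|/(2n)$. Strong metastability thus says $\sum_v\mathbb E_\nu|\xi_v|\le2n\eta$, which is [1, Theorem 1] for Glauber dynamics. Since $|\xi_v|\le2$, we get $\mathbb E_\nu\|\xi\|^2\le4n\eta$.

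Suppose each $\phi_v$ does not depend on $\sigma_v$, and $\|\phi(\sigma)\|\le C\sqrt n$ everywhere. Then Cauchy–Schwarz gives
$$\Big|\mathbb E_\nu\sum_v(\sigma_v-t_v)\phi_v\Big|=|\mathbb E_\nu\langle\xi,\phi\rangle|\le Cn\sqrt\eta. \tag{9}$$

**Step 2: prediction error.** Let $\mathcal L$ be the population version of the loss in (2). Each summand there is a 2-Lipschitz function of $(\theta\sigma)_u$ that vanishes at zero. By symmetrization and Rademacher contraction, applied to each row, the empirical loss deviates from $\mathcal L$ by at most $C\sqrt{n/M}$ in expected supremum over $\Theta_b$. Hence $\mathbb E[\mathcal L(\hat\theta)-\mathcal L(\theta^*)]\le C\sqrt{n/M}$.

Put $\delta=\Delta\sigma$ and $d_u=\tanh(m_u+\delta_u)-t_u$. Since $\log\cosh$ is convex with a 1-Lipschitz derivative,
$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)\ge\frac1n\mathbb E_\nu\Big[\tfrac12\|d\|^2-\sum_u(\sigma_u-t_u)\delta_u\Big].$$
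Applying (9) with $\phi=\delta$ gives
$$\mathbb E\,\mathbb E_\nu\|d\|^2\le Cn\sqrt\varepsilon. \tag{10}$$

**Step 3: from predictions to couplings.** Let $\partial_vF$ be half the difference between the values of $F$ at $\sigma_v=1$ and at $\sigma_v=-1$. Let $\lambda_{uv}=|\theta^*_{uv}|+|\hat\theta_{uv}|$. Both $|\Delta_{uv}|$ and $|\partial_vd_u|$ are at most $\lambda_{uv}$, and every row and column of $\lambda$ has norm at most $2b$.

Define $f=\Delta d$ and $\phi_v=f_v-(\sigma_v+t_v)\partial_vf_v$. Then $\phi_v$ does not depend on $\sigma_v$. Also $\|f\|\le2b\|d\|\le4b\sqrt n$ and $|\partial_vf_v|\le4b^2$, so (9) applies. Since
$$(\sigma_v-t_v)\phi_v=(\sigma_v-t_v)f_v-(1-t_v^2)\partial_vf_v,$$
we obtain
$$\mathbb E_\nu\sum_{u,v}(1-t_v^2)\Delta_{uv}\,\partial_vd_u\le C\sqrt n\,\mathbb E_\nu\|d\|+Cn\sqrt\eta. \tag{11}$$

To bound the left side from below, write $d_u=\kappa_u\delta_u$ with $\kappa_u=\int_0^1\operatorname{sech}^2(m_u+\zeta\delta_u)\,d\zeta$. Let $\kappa_u'$ be the value of $\kappa_u$ after flipping spin $v$. That flip changes $\delta_u$ to $\delta_u-2\sigma_v\Delta_{uv}$, so
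$$\partial_vd_u=\kappa'_u\Delta_{uv}+\tfrac12\sigma_vd_u\,(1-\kappa'_u/\kappa_u).$$
Since $\log\operatorname{sech}^2$ is 2-Lipschitz, $|\log(\kappa_u'/\kappa_u)|\le4\lambda_{uv}\le8b$. Since $\operatorname{sech}^2=1-\tanh^2$, we also have $\kappa_u\ge1-t_u^2-2|d_u|$. Therefore
$$\Delta_{uv}\,\partial_vd_u\ge e^{-8b}(1-t_u^2)\Delta_{uv}^2-C\lambda_{uv}^2|d_u| .$$
Moreover $\sum_{u,v}\lambda_{uv}^2|d_u|\le4b^2\sqrt n\|d\|$. Substituting in (11) gives
$$\sum_{u,v}\alpha_{uv}\Delta_{uv}^2\le C\sqrt n\,\mathbb E_\nu\|d\|+Cn\sqrt\eta .$$
Together with (10) and Jensen's inequality, this proves (3).

**Step 4: few spins are frozen.** For every $\sigma$ we have $\|m\|^2\le b^2n$. So at most $b^2n/h^2$ indices have $|m_u|>h$, and none do if $h\ge b\sqrt n$. The row and column of each such index contribute at most $8b^2$ to $\|\Delta\|_F^2$. All other pairs satisfy $\operatorname{sech}^2m_u\operatorname{sech}^2m_v\ge e^{-4h}$. Averaging over $\sigma\sim\nu$ and using (3) proves (4). ∎

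## Appendix D: Proof of Theorem 2

**Upper bound.** On the event $\|J\|_{\rm op}\le3$, apply (4) with $b=3\beta$, $\varepsilon\le2e^{-L}$ and $h=L/32$. This gives $Ce^{-L/8}+C/L^2\le C/L^2$, uniformly in $\nu$. The complementary event contributes at most $Ce^{-cn}$, by Cauchy–Schwarz.

**Two experiments.** Choose $c_1\le c_0$ so small that, for every $L\ge1$ with $L\le\sqrt{c_1n/2}$,
$$k=\lfloor c_1n/L^2\rfloor\quad\text{gives}\quad q\le e^{-3L}/1000. \tag{12}$$
In this range $k\ge2$ and $k\ge c_1n/(2L^2)$.

In the *real experiment* $\mathbb P$, we draw $J$ and give the estimator $M$ samples from $\mu_A$. In the *blind experiment* $\mathbb Q$, the samples come from $Q$ instead. Outside $\mathcal E$, both experiments use uniform samples. The law of $J$ is the same in both, and Proposition 2 gives
$$D_{KL}(\mathbb P\|\mathbb Q)\le2Mkq. \tag{13}$$
Under $\mathbb Q$, the hidden couplings are independent of $\mathcal F$ and the output jointly.

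**Lower bound.** Let $\hat W$ be the orthogonal projection of the $K\times K^c$ block of $\hat J$ onto the matrices with zero column sums. Then $\|\hat J-J\|_F\ge\|\hat W-W\|_F$. Put $p=(k-1)N\ge kn/4$ and
$$S=\{\|\hat W-W\|_F^2\le p/(2n)\}.$$
Among balls of a given radius, the centered one has the largest Gaussian measure. So whenever $\hat W$ is independent of $W$,
$$\Pr(S)\le\Pr(\chi^2_p\le p/2)\le e^{-p/16}. \tag{14}$$

*Case 1: $M/n=e^L$.* Use $\nu=\mu_A$, which lies in $\mathcal M_\eta(J)$ with probability $1-o(1)$. By (5) and (12)–(14),
$$\mathbb P(S)\le\frac{16(2Mkq+\log2)}p\le\frac{128Mq}n+o(1)\le0.13+o(1).$$

*Case 2: $\eta=e^{-L}$.* Use $\nu=\mu_{A_+}$ on $\mathcal E$, and uniform samples otherwise. The data are independent of $W$, so (14) applies directly. For large $n$ we have $e^{-n}\le\eta/2$. By Markov's inequality for $X$, we have $\nu\in\mathcal M_\eta(J)$ except with probability $2q/\eta+o(1)\le0.002+o(1)$.

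In either case, with probability at least $1/2$, the data distribution lies in $\mathcal M_\eta(J)$ and $S$ fails. Hence $\mathcal R\ge p/(4n^2)\ge k/(16n)\ge c/L^2$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

Choose $k$ by (12), now with $L=\log M$. The deep source is $\mu_A$ on $\mathcal E\cap\{\|J\|_{\rm op}\le3\}$, and $\mu$ otherwise. Its experiment is within $o(1)$ of $\mathbb P$ in total variation. By (13) and Pinsker's inequality, $|\mathbb P-\mathbb Q|_{TV}\le\sqrt{Mkq}=o(1)$.

Both losses lie in $[0,1]$, so it suffices to prove (a) and (b) under $\mathbb Q$. Below, $\mathbb E$ includes the average over a fresh sample $\sigma=(s,x)\sim\mu$.

### 1. Equilibrium fields are moderate

This step is the cavity argument of [3]. For $u\in K$, let $y_u=\sum_{v\notin K}J_{uv}x_v$. Let $\mu^{(u)}$ be the Gibbs distribution with spin $u$ deleted, which is independent of row $u$ of $J$. The marginal of $\mu$ on $\sigma_{\setminus u}$ is
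$$\frac{\mu^{(u)}(\sigma_{\setminus u})\cosh m_u}{\mathbb E_{\mu^{(u)}}\cosh m_u}\le\mu^{(u)}(\sigma_{\setminus u})\cosh m_u .$$
For fixed $\sigma_{\setminus u}$, both $m_u/\beta$ and $y_u$ are centered Gaussians of variance at most one. Averaging over row $u$ gives
$$\mathbb E\cosh^2m_u\le C,\qquad\mathbb E\,y_u^2\le C. \tag{15}$$

### 2. Total variation

We show that the hidden energy $Y$ distinguishes $\mu$ from $\hat\mu$.

At each fixed configuration, $Y$ is centered with variance at most $k$, and it is independent of $\hat\mu$. Therefore
$$\mathbb E\,\hat\mu(Y>k/20)\le400/k. \tag{16}$$

Next let $\mu_0\propto e^{\beta H_0}$ on $\{\pm1\}^n$, so that $s$ is uniform under $\mu_0$. Put $\Phi=\log\mathbb E_{\mu_0}e^{\beta(U+Y)}$. By (1),
$$U+Y=\langle s,y\rangle+\sum_{u<v\le k}J_{uv}s_us_v .$$
In $\Phi$, keep only the term $s=\operatorname{sign}(y)$ for each $x$, and apply Jensen's inequality in $x$. The couplings inside $K$ are centered and independent of $y$, so
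$$\mathbb E[\Phi\,|\,H_0]\ge\beta k\sqrt{\frac{2N}{\pi n}}-k\log2\ge\frac{\beta k}4 .$$

At most $kn$ couplings touch $K$. The derivative of $\Phi$ in each standardized coupling is at most $\beta/\sqrt n$ in absolute value. The Gaussian Poincaré inequality thus gives $\operatorname{Var}(\Phi|H_0)\le\beta^2k$, and $\Phi\ge\beta k/5$ except with probability $400/k$. Since $d\mu/d\mu_0=e^{\beta(U+Y)-\Phi}$, it follows that
$$\mathbb E\,\mu(U+Y\le k/10)\le e^{-\beta k/10}+400/k. \tag{17}$$

It remains to bound $U=\bar s\sum_{u\in K}y_u$. For $u\in K$, negating $\sigma_u$ together with row and column $u$ of $J$ preserves the joint law of $(J,\sigma)$. This operation negates $s_u$ and $y_u$, and fixes $s_{u'}$ and $y_{u'}$ for all other $u'\in K$. Cross terms therefore vanish. We get $\mathbb E\bar s^2=1/k$ and, by (15), $\mathbb E(\sum_uy_u)^2\le Ck$. Hence $\mathbb E|U|\le C$.

Markov's inequality and (17) now give $\mathbb E\,\mu(Y>k/20)\ge1-C/k$. Comparing with (16) gives $\mathbb E|\hat\mu-\mu|_{TV}\ge1-C/k$, which proves (a).

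### 3. Overlap

Let $\hat x$ be the restriction of $\hat\sigma$ to $K^c$, and put $R=\langle\hat x,x\rangle/N$. Decompose
$$W=\frac{z\hat x^\top}{\sqrt{nN}}+W^\perp,\qquad z=\sqrt{n/N}\;W\hat x .$$
Condition on $\mathcal F$, on $\hat\sigma$, on $W^\perp$ and on the couplings inside $K$. Under $\mathbb Q$, the vector $z$ is then standard Gaussian on the subspace $\mathbf 1^\perp\subset\mathbb R^k$. It enters the energy only through the term $\sqrt{N/n}\,R\,\langle z,s-\bar s\mathbf 1\rangle$.

Let $\nabla_z^2$ be the Laplacian on $\mathbf 1^\perp$. Gaussian integration by parts, applied twice, gives
$$\mathbb E\big[(\|z\|^2-k+1)\log Z\big]=\mathbb E\,\nabla_z^2\log Z=\frac{\beta^2N}n\sum_{u\in K}\mathbb E\operatorname{Var}_\mu\big(R(s_u-\bar s)\big).$$
The factor $\|z\|^2-k+1$ is centered with variance $2(k-1)$. So the left side is at most $\sqrt{2kV_n}$.

Given $\sigma_{\setminus u}$, the variance of $R(s_u-\bar s)$ is $(1-1/k)^2R^2\operatorname{sech}^2m_u$. By the law of total variance, some $u\in K$ therefore satisfies
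$$\mathbb E[R^2\operatorname{sech}^2m_u]\le C\sqrt{V_n/k}.$$
By Cauchy–Schwarz and (15),
$$(\mathbb E|R|)^2\le\mathbb E[R^2\operatorname{sech}^2m_u]\;\mathbb E\cosh^2m_u\le C\sqrt{V_n/k}.$$
Finally, $|\langle\hat\sigma,\sigma\rangle|/n\le|R|+k/n$, and $k/n\le c_1/\log^2n=o(1)$. This proves (b).

### 4. The converse

On the event $\|J\|_{\rm op}\le3$, apply (4) with $b=3\beta$, $h=b\sqrt n$ and $\eta=e^{-n}$. If $M=\lceil e^{C\sqrt n}\rceil$ with $C$ large, then $\mathbb E\|\hat\theta-\beta J\|_F^2\le e^{-\sqrt n}$. The Gibbs distribution $\hat\mu$ of $\hat\theta$ satisfies $|\log(\hat\mu/\mu)|\le n\|\hat\theta-\beta J\|_F$ everywhere. Hence $\mathbb E|\hat\mu-\mu|_{TV}=o(1)$. ∎

### 5. Proof of Corollary 1

On $\mathcal E$, start the chain from $\mu_{A_+}$. Otherwise start it anywhere. Consider the modified chain that rejects every move out of $A_+$. It is stationary under $\mu_{A_+}$, and by (1) the law of its states and updated sites is $\mathcal F$-measurable.

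The two chains can be coupled to agree for $M$ steps, except with probability $M\Gamma(A_+)$. By Proposition 2 and (12), the failure probability averaged over $J$ is at most $M(e^{-n}+q)+o(1)=o(1)$.

The observations are therefore within $o(1)$ of an experiment in which the hidden couplings are independent of $\mathcal F$ and the output jointly. This is the only property of $\mathbb Q$, beyond the law of $J$, used to prove (a) and (b). ∎
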